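# The Minimum Cardinality of Deterministic Exploration for Multi-Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multi-Armed Bandit (MAB) problem, a player repeatedly chooses among $N$ arms with unknown reward distributions. Vakili, Liu and Zhao obtained logarithmic regret while learning only at a deterministic set of $O(\log T)$ times, given a tail bound and a lower bound $c$ on the gaps $\Delta_n$. We study how small this set can be and what regret it supports. For sub-Gaussian rewards with variance proxy $\zeta$, write its cardinality as $W(2\zeta/c^2)\log T$. If $W<N$, every policy has polynomial regret on some instance. If $W>N+2$, an explicit policy that does not know $T$ has regret at most
$$\frac{W}{W-3}\sum_n\frac{2\zeta\Delta_n}{(\Delta_n+c)^2}\log T+O(1).$$
On Gaussian arms, the sum is a lower bound even for consistent policies that use every reward, and a relative loss of order $1/W$ is unavoidable. The upper bound extends to all light-tailed distributions. For heavy-tailed distributions with a known moment bound, we find the exact minimum cardinality per arm as $N\to\infty$.

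## I. Introduction

### A. Multi-Armed Bandit

A player facing $N$ arms selects one at each time and receives a reward drawn from that arm's distribution. Performance is measured by regret, the expected loss relative to always playing the best arm. Lai and Robbins [2] showed that the optimal regret is logarithmic in the horizon $T$ and found its leading constant. For Gaussian arms with variance $\zeta$ and gaps $\Delta_n$, the constant is $\sum_n2\zeta/\Delta_n$.

The Deterministic Sequencing of Exploration and Exploitation (DSEE) approach of Vakili, Liu and Zhao [1] fixes in advance the times at which the player learns. Their main theorem assumes light tails, with known parameters $\zeta$ and $u_0$, and a known lower bound $c$ on the gaps. It explores every arm slightly more than
$$w_{\rm V}\log T\ \text{ times},\qquad w_{\rm V}=\frac{2\zeta}{\min\{c/2,\zeta u_0\}^2},\tag{1}$$
and so has a regret constant slightly above $w_{\rm V}\sum_n\Delta_n$. The authors identify the minimum cardinality of the exploration sequence as the central design question, and they settle its order in $T$. They also observe that their regret constant is often worse than that of the classic policies.

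### B. Deterministic Sequencing with Minimum Exploration

We keep the hypotheses of [1], its deterministic exploration times, and its restriction to rewards seen at those times. The arm played at an exploration time may depend on earlier observations. For sub-Gaussian rewards, with cardinality measured in units of $(2\zeta/c^2)\log T$, the results are as follows.

| | Cardinality | Plays of arm $n$, divided by $\log T$ |
|---|---|---|
| Theorem 1 of [1] | above $4N$ | above $8\zeta/c^2$ |
| Lai–Robbins value ($c$ unused) | unrestricted | $2\zeta/\Delta_n^2$ |
| Upper bound (Theorem 1) | any $W>N+2$ | $\frac{W}{W-3}\cdot\frac{2\zeta}{(\Delta_n+c)^2}$ |
| Lower bounds, Gaussian arms (Theorems 3, 4) | $W\ge N$ | $\frac{2\zeta}{(\Delta_n+c)^2-c^2/W}$ |

The minimum cardinality is thus located within two units for every $N$. Below this window, regret is polynomial. Above it, regret is already within a factor $1+O(1/N)$ of the lower bound for unrestricted policies.

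The policy eliminates arms by two tests run together. One compares an arm with the average of all remaining arms and wastes only one block of observations per round. The other compares pairs of arms and limits the number of rounds. A potential function carries this accounting across all horizons. On typical data many exploration times are left over. These are spent on the best arm at no cost, and the extra observations make the elimination of the other arms cheaper.

### C. Extendability to Heavy Tails

The analysis of the schedule uses only a few properties of the tests, so it applies to other reward classes. Let $D_*$ be the least Kullback–Leibler divergence from one admissible law to another whose mean is at least $c$ higher. For every weakly compact, uniformly integrable class with $D_*<\infty$, the minimum cardinality is $(1+o(1))(N/D_*)\log T$ as $N\to\infty$. This covers the moment class in Theorem 4 of [1]. As the cardinality grows beyond the threshold, the regret constant converges to the optimal one at every instance.

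### D. Related Work

When no gap is known, the optimal regret constant is that of Burnetas and Katehakis [3]. It is attained under a moment bound in [4] and for more general classes in [5]. Ramdas [6] characterizes the classes for which it is attainable, and computes the Gaussian loss when the comparison arm is sampled only proportionally often. None of these policies is confined to $O(\log T)$ predetermined observations. Budgets on reward queries are studied in [7].

The benefit of a known gap is not our observation. The constant with $\Delta_n+c$ in place of $\Delta_n$ is an instance of the Graves–Lai bound [8]; see [9] for general algorithms. Garivier, Kaufmann and Lattimore [10] attain it for two Gaussian arms with an exactly known gap.

The cardinality question is related to selecting the best arm with an indifference zone, which goes back to Bechhofer [11]. Pairwise elimination is due to Paulson [12], and elimination at preassigned sample sizes appears in [13]. Imbens, Qin and Wager [14] show that elimination improves on uniform sampling for three or more Gaussian arms. A variational description of minimax fixed-budget rates is given in [15]. Closest to our leading term $N$ is the work of Hassidim, Kupfer and Singer [16], who reach the corresponding constant asymptotically for a single selection among many bounded arms.

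To our knowledge, the bound $N+2$ is new, as is its attainment at all horizons together with nearly optimal regret. The statistical tools are standard: exponential supermartingales, Hoeffding's test on empirical distributions [17], blockwise tests for compact classes [18], and change of measure [19].

## II. The MAB with a Deterministic Exploration Sequence

There are $N\ge2$ arms. Arm $n$ yields i.i.d. rewards with law $f_n$ and mean $\theta_n=\theta(f_n)$. Write $\mathcal F=(f_1,\dots,f_N)$, let $*$ be the best arm, and put $\Delta_n=\theta_*-\theta_n$. For a class $\mathcal P$ of laws and $c>0$, the model $\mathcal M(\mathcal P,c)$ consists of all $\mathcal F\in\mathcal P^N$ with $\Delta_n\ge c$ for every $n\ne *$. The regret is
$$R_T(\mathcal F)=\sum_{n\ne *}\Delta_n\,\mathbb E[\text{number of plays of arm }n\text{ up to time }T].$$
A policy is *consistent* on a model if $R_T(\mathcal F)=o(T^x)$ for every $x>0$ and every $\mathcal F$ in the model. We write $D$ for the Kullback–Leibler divergence and set
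$$K(f,x)=\inf\{D(f\|g):g\in\mathcal P,\ \theta(g)\ge x\},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$.

**Definition 1.** A *DSEE policy* has a deterministic set $\mathcal A$ of exploration times, and its choices depend on past rewards only through those received at times in $\mathcal A$. We write $\mathcal A(t)=\mathcal A\cap[1,t]$.

We call the exploration times *slots*. For $w>0$, the sequence $\mathcal A_w$ contains $t$ if and only if $|\mathcal A_w(t-1)|<w\log t$. Then $|\mathcal A_w(t)|\le\lceil w\log t\rceil$ for all $t$, with equality for all large $t$.

## III. The Elimination Approach to DSEE

We first describe the schedule and analyze it for a general score rule. We then construct scores for light-tailed and for heavy-tailed rewards.

### A. The General Structure

Each arm $n$ carries a total $Z_n$ of evidence that it is not the best arm. Phase $m$ raises all totals but at most one to the level $\ell_m=m^3$. Put $h_m=\ell_m-\ell_{m-1}$.

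> **The Policy**
>
> *Inputs:* the sequence $\mathcal A_w$, a pace $a>0$, a ratio $\beta\ge1$, and a score rule. Initially all $Z_n=0$ and the leader is $I_0=1$.
>
> *In the slots,* run phases $m=1,2,\dots$ as follows.
>
> 1. While fewer than $r_m=\lceil a\ell_{m-1}\rceil$ slots have been used in total, play $I_{m-1}$ and place the reward, unread, in a store.
> 2. While the active set $S=\{n:Z_n<\ell_m\}$ has at least two arms, run a *round*:
>    - Play each $n\in S$ for $m$ slots. These rewards form its *block*.
>    - If $I_{m-1}\in S$ and the store holds at least $\lceil(\beta-1)m\rceil$ rewards, move that many into the block of $I_{m-1}$. The round is then called *enlarged*.
>    - Compute scores $s_n\in[0,\infty]$, $n\in S$, from the blocks, and add $s_n$ to $Z_n$.
> 3. Let $I_m$ be an arm with the smallest $Z_n$, and empty the store.
>
> *At every other time,* play the leader of the last completed phase.

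Stored rewards influence nothing until they are moved. Hence the earlier rounds determine $S$ and the block sizes, and conditionally on those rounds the blocks are independent i.i.d. samples.

We require constants $d,\eta,k>0$ and a nonnegative sequence $\alpha_m=o(m)$ such that every round of phase $m$ has the following properties.

**(S1)** Whatever the rewards, $\sum_{n\in S}s_n\ge(|S|-k)dm$, and $s_i+s_j\ge\eta m$ for all distinct $i,j\in S$.

**(S2)** If $*\in S$, then $\mathbb E[e^{s_*}\mid\text{earlier rounds}]\le e^{\alpha_m}$.

Define
$$w_0=\frac Nd+\frac{2k}\eta,\qquad \rho=\frac1d+\frac k\eta,$$
and assume throughout this subsection that
$$w_0\le a+\rho<w.\tag{2}$$

Let $U_m$ be the number of rounds in phase $m$ and $V_m$ the number of slots these rounds occupy. Let $\sigma_m$ be the total number of slots used by the end of the phase, so that $\sigma_m=\max\{\sigma_{m-1},r_m\}+V_m$. Let $v_m=\sum_n(\ell_m-Z_n)^+$ at the end of the phase, with $v_0=\sigma_0=0$. At most one term of this sum is positive, so $0\le v_m\le\ell_m$.

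**Lemma 1.** On every sample path,
$$mU_m\le\frac{2h_m+v_{m-1}-v_m}{\eta}+Nm,\tag{3}$$
$$V_m\le w_0h_m+\rho(v_{m-1}-v_m)+N^2m,\tag{4}$$
$$\sigma_m\le(a+\rho)\ell_m+N^2m^2+1.\tag{5}$$

*Proof.* Call $(\ell_m-Z_n)^+$ the deficit of arm $n$. Call a round *quiet* if no arm leaves $S$ after it. At most $N$ rounds of a phase are not quiet, and they occupy at most $N^2m$ slots. In a quiet round, each active deficit falls by exactly the arm's score. By (S1), the phase therefore terminates.

Let $y_n$ be the total fall of the deficit of arm $n$ during the phase. Its initial deficit is at most $h_m+(\ell_{m-1}-Z_n)^+$, so
$$\sum_ny_n\le Nh_m+v_{m-1}-v_m.\tag{6}$$
Suppose the phase has a round. Choose two arms $i,j$ active in its last round, including the arm with positive final deficit if there is one. Both are active in every round, and $y_i+y_j\le2h_m+v_{m-1}-v_m$. By (S1), the number $U'$ of quiet rounds satisfies
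$$\eta mU'\le2h_m+v_{m-1}-v_m.\tag{7}$$
This also holds when there is no round, because $v_m\le h_m+v_{m-1}$. Inequality (3) follows.

A quiet round occupies $|S|m\le d^{-1}\sum_{n\in S}s_n+km$ slots. Summing over quiet rounds and using (6) and (7) gives (4).

Finally, put $\Phi_m=\sigma_m+\rho v_m$. Since $r_m+\rho v_{m-1}\le(a+\rho)\ell_{m-1}+1$, inequalities (2) and (4) give
$$\Phi_m\le\max\{\Phi_{m-1},\,(a+\rho)\ell_{m-1}+1\}+(a+\rho)h_m+N^2m.$$
By induction, $\Phi_m$ is at most the right side of (5). ∎

Summing (3) gives
$$\sum_{i\le m}iU_i\le2\ell_m/\eta+Nm^2.\tag{8}$$
In particular, $U_m=O(m^2)$ on every path.

Let $\mathcal E_m$ be the event that $Z_*<\ell_m$ at the end of phase $m$. On $\mathcal E_m$, the best arm is active throughout the phase and $I_m=*$.

**Lemma 2.** Uniformly over the model, $\Pr(\mathcal E_m^c)\le e^{-(1-o(1))\ell_m}$, and the expected total number of exploitation times at which a suboptimal arm is played is bounded.

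*Proof.* Charge $\alpha_i$ for each round of phase $i$. By (S2), the exponential of $Z_*$ minus the accumulated charges is a nonnegative supermartingale over rounds, starting at $1$. By (8) and $\alpha_i=o(i)$, the charges through phase $m$ are at most a deterministic quantity that is $o(\ell_m)$. Optional stopping at the end of phase $m$ and Markov's inequality give the first claim.

Choose $\delta>0$ with $w>(1+3\delta)(a+\rho)$. At a large exploitation time $t$, the last completed phase $m$ satisfies $\sigma_{m+1}>|\mathcal A_w(t)|\ge w\log t$. By (5), $\ell_m\ge(1+2\delta)\log t$. The probability of a wrong play at time $t$ is therefore at most
$$\sum_{m:\ \ell_m\ge(1+2\delta)\log t}\Pr(\mathcal E_m^c)=O(t^{-1-\delta}),$$
which is summable. ∎

It remains to bound the regret in the slots. Given positive constants $\tau,\tau'$ and $\gamma_n$ for $n\ne*$, call phase $m$ *regular* if:

- $\mathcal E_{m-1}\cap\mathcal E_m$ holds;
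- $V_m\le\tau h_m$ and $\lceil(\beta-1)m\rceil U_m\le\tau'h_m$;
- in each enlarged round, every active arm $n\ne*$ has $s_n\ge\gamma_nm$.

**Lemma 3.** Suppose that $\tau+\tau'<a$ and that phase $m$ fails to be regular with probability $O(m^{-5})$. Then
$$R_T(\mathcal F)\le\frac wa\sum_{n\ne*}\frac{\Delta_n}{\gamma_n}\log T+O\big(1+(\log T)^{2/3}\big).$$
The implied constant depends on $\mathcal F$ only through the gaps and the constants in the hypothesis.

*Proof.* Let $M\ge1$ be the last phase that is not regular, counting phase 1 as such. The hypothesis gives $\mathbb E M^3<\infty$.

Put $B_m=\sigma_m-r_{m+1}$, so that the store of phase $m+1$ receives $(-B_m)^+$ rewards. For $m>M$,
$$B_m=B_{m-1}^++V_m-(r_{m+1}-r_m)\le B_{m-1}^+-(a-\tau)h_m+1.$$
By (5), $B_M=O(M^3)$. Hence $B_m\le0$ for all $m$ beyond a constant multiple of $M$. Applying the recursion again and using $h_{m-1}/h_m\to1$, we find an integer constant $C_1\ge2$ such that, for $m\ge C_1M$, the store of phase $m$ receives at least
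$$(a-\tau)h_{m-1}-1\ge\tau'h_m$$
rewards. In these phases, Step 1 plays only the best arm and every round is enlarged. The earlier phases use $O(M^3)$ slots, which has bounded expectation.

Fix $n\ne*$. From phase $C_1M$ on, each block of arm $n$ raises $Z_n$ by at least $\gamma_n$ times its length. Suppose the last such block begun by time $T$ lies in phase $m$. Before that block $Z_n<\ell_m$, so these blocks contain at most $\ell_m/\gamma_n+m$ plays in total. Moreover,
$$a\ell_{m-1}\le r_m\le w\log T+1.$$
Thus
$$\frac{\ell_m}{\gamma_n}+m\le\frac{w\log T}{a\gamma_n}+O\big(1+(\log T)^{2/3}\big).$$
Lemma 2 accounts for the exploitation times. ∎

### B. Under Light-Tailed Reward Distributions

For $\zeta>0$ and $u_0\in(0,\infty]$, let $\mathcal P_{\rm L}$ be the class of laws satisfying
$$\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\zeta\lambda^2/2}\qquad\text{for all real }\lambda\text{ with }|\lambda|\le u_0.\tag{9}$$
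This is the condition behind Theorem 1 of [1], and every light-tailed law satisfies it for some $\zeta$ and $u_0$. Define
$$\psi(x)=\sup_{0\le\lambda\le u_0}\big(\lambda x-\zeta\lambda^2/2\big).$$
Then $\psi(x)=x^2/(2\zeta)$ for $0\le x\le\zeta u_0$. Put $d=\psi(c)$. The supremum defining $d$ is attained at $\lambda_0=\min\{c/\zeta,u_0\}$.

Consider a round of phase $m$. Let the block of arm $n$ have size $b_n\ge m$ and sample mean $\bar X_n$, and put $\bar X_S=|S|^{-1}\sum_{n\in S}\bar X_n$. Define the pooled and pairwise statistics
$$H_j=\lambda_0(\bar X_S-\bar X_j)+\Big(1-\frac1{|S|}\Big)d,$$
$$H_{ij}(\lambda)=\lambda(\bar X_i-\bar X_j+c)-\frac{\zeta\lambda^2}2\Big(\frac m{b_i}+\frac m{b_j}\Big).$$
Let $\Lambda_m$ consist of $\lambda_0/2$, $\lambda_0$, and all multiples of $1/m$ in $[0,\min\{m,u_0\}]$. The score is
$$s_j=m\max\Big\{H_j,\ \max_{i\in S\setminus\{j\},\ \lambda\in\Lambda_m}H_{ij}(\lambda)\Big\}.\tag{10}$$

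**Lemma 4.** The scores (10) are nonnegative. They satisfy (S1) with $k=1$ and $\eta=d$, and (S2) with $\alpha_m=\log(N(m^2+3))$.

*Proof.* Nonnegativity follows from $0\in\Lambda_m$. For (S1), note that $\sum_jH_j=(|S|-1)d$ and
$$H_{ij}(\lambda_0/2)+H_{ji}(\lambda_0/2)\ge\lambda_0c-\zeta\lambda_0^2/2=d.$$

For (S2), let $j=*$ and $\nu=|S|$. Each reward enters $mH_j$ and $mH_{ij}(\lambda)$ with a coefficient of absolute value at most $u_0$, so (9) applies. Since $\theta_i-\theta_j+c\le0$, we get $\mathbb Ee^{mH_{ij}(\lambda)}\le1$. Likewise,
$$\frac1m\log\mathbb Ee^{mH_j}\le-\frac{\nu-1}\nu\lambda_0c+\frac{\zeta\lambda_0^2}2\cdot\frac{(\nu-1)+(\nu-1)^2}{\nu^2}+\frac{\nu-1}\nu d=0.$$
So $e^{s_j}$ is the maximum of at most $N(m^2+3)$ nonnegative variables, each with mean at most $1$. ∎

**Theorem 1.** Let $W>N+2$ and $d=\psi(c)$. Run the policy with the scores (10), $w=W/d$, $\beta=W-1$, and any $a$ such that
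$$\max\Big\{\frac{N+W-2}2,\ \frac{W(W-3)}{W-1}\Big\}<ad<W-2.\tag{11}$$
Then $|\mathcal A(T)|\le\lceil(W/\psi(c))\log T\rceil$, and for all $\mathcal F\in\mathcal M(\mathcal P_{\rm L},c)$ and all $T$,
$$R_T(\mathcal F)\le\frac W{W-3}\sum_{n\ne*}\frac{\Delta_n}{\psi(\Delta_n+c)}\log T+C_0.\tag{12}$$
The constant $C_0$ depends only on the gaps and on $N,W,a,c,\zeta,u_0$.

*Proof.* The interval in (11) is nonempty because $N<W-2$ and $W(W-3)<(W-1)(W-2)$. Lemma 4 gives $w_0=(N+2)/d$ and $\rho=2/d$. Since $N<ad<W-2$, condition (2) holds.

We verify the hypothesis of Lemma 3. Fix a small $\delta>0$. By (9), a block mean in phase $m$ differs from its expectation by more than $\delta$ with conditional probability at most $2e^{-m\psi(\delta)}$. There are $O(m^2)$ rounds. Together with Lemma 2, this shows that with probability $1-O(m^{-5})$, all block means of the phase are within $\delta$ of their expectations and $\mathcal E_{m-1}\cap\mathcal E_m$ holds. We work on this event.

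The best arm is in every round, and each active $n\ne*$ has
$$s_n/m\ge H_{*n}(\lambda_0)\ge\lambda_0(2c-2\delta)-\zeta\lambda_0^2=2d-2\lambda_0\delta=:\gamma.$$
Each such arm starts the phase with deficit at most $h_m$. Hence $U_m\le h_m/(\gamma m)+1$, and
$$V_m\le(N+o(1))\frac{h_m}\gamma,\qquad\lceil(\beta-1)m\rceil U_m\le(W-2+o(1))\frac{h_m}\gamma.$$
By (11), $(N+W-2)/(2d)<a$. For small $\delta$, we can therefore choose $\tau,\tau'$ with $\tau+\tau'<a$ such that the second requirement of regularity holds for all large $m$.

In an enlarged round $b_*\ge\beta m$, so
$$H_{*n}(\lambda)\ge\lambda(\Delta_n+c-2\delta)-\frac{\zeta\lambda^2}2\cdot\frac W{W-1}.$$
Take $\lambda$ to be $(W-1)/W$ times the maximizer in $\psi(\Delta_n+c)$. At $\delta=0$, the right side then equals $\frac{W-1}W\psi(\Delta_n+c)$. The grids $\Lambda_m$ approximate this $\lambda$. So any $\gamma_n<\frac{W-1}W\psi(\Delta_n+c)$ meets the third requirement, once $\delta$ is small and $m$ is large.

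By (11),
$$\frac wa\cdot\frac W{W-1}<\frac W{W-3}.$$
Choose the $\gamma_n$ close enough to their upper limits that the leading constant in Lemma 3 is strictly smaller than that in (12). The difference absorbs the term $O((\log T)^{2/3})$, up to an additive constant. ∎

Theorem 1 improves both leading constants of [1] for all parameter values. Taking $\lambda=\min\{c/2,\zeta u_0\}/\zeta$ in the definition of $\psi(c)$ gives $d\ge3/w_{\rm V}$. Convexity gives $\psi(\Delta_n+c)\ge2d$, and $W>4$. Therefore
$$\frac{N+2}d\le\frac23Nw_{\rm V},\qquad\frac W{W-3}\cdot\frac1{\psi(\Delta_n+c)}<\frac23w_{\rm V}.$$
For sub-Gaussian rewards and large $N$, the cardinality falls by a factor approaching $4$. The plays of arm $n$ fall by a factor approaching $4(1+\Delta_n/c)^2\ge16$. In the sub-Gaussian case, the $n$th term of (12) is also below the Lai–Robbins term $2\zeta/\Delta_n$ whenever $W/(W-3)<(1+c/\Delta_n)^2$.

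### C. Under Heavy-Tailed Reward Distributions

Now let $\mathcal P$ be weakly compact and uniformly integrable. The main example is the class $\{f:\mathbb E_f|X|^p\le u\}$ with $p>1$. The mean is continuous on $\mathcal P$, so
$$\Gamma=\{(f,g)\in\mathcal P^2:\theta(g)\ge\theta(f)+c\}$$
is compact. The divergence is jointly lower semicontinuous under weak convergence [20]. Hence
$$D_*=\inf_{(f,g)\in\Gamma}D(f\|g)$$
is positive. We assume that it is finite, and it is then attained. For the moment class this holds whenever $c<2u^{1/p}$, as two-point laws on $\pm u^{1/p}$ show.

The regret will be expressed through
$$K_\beta(f_n,f_*)=\min_{(f,g)\in\Gamma}\big[D(f_n\|g)+\beta D(f_*\|f)\big].$$
This is positive, because $(f_*,f_n)\notin\Gamma$.

For an integer $z\ge1$, round each reward to the nearest point of $\{i/z:i\in\mathbb Z,\ |i|\le z^2\}$, and let $f^{[z]}$ be the rounded law. Rounding moves points of $[-z,z]$ by at most $1/z$. So if $f_i\to f$ weakly and $z_i\to\infty$, then $f_i^{[z_i]}\to f$ weakly.

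**Lemma 5.** For each $d\in(0,D_*)$ there are $\eta\in(0,d]$ and $z_0\ge1$ such that, for all $z\ge z_0$, all $(f,g)\in\Gamma$ and every law $q$,
$$D(q\|g^{[z]})<d\quad\Longrightarrow\quad D(q\|f^{[z]})>\eta.$$

*Proof.* Otherwise there are $z_i\to\infty$, pairs $(f_i,g_i)\in\Gamma$ and laws $q_i$ with $D(q_i\|g_i^{[z_i]})<d$ and $D(q_i\|f_i^{[z_i]})\to0$. Along a subsequence, $(f_i,g_i)\to(f,g)\in\Gamma$. Pinsker's inequality gives $q_i\to f$ weakly. Lower semicontinuity then gives $D(f\|g)\le d<D_*$, a contradiction. ∎

In phase $m$, take $z=z_0+\lfloor\log m\rfloor$. Let $q_n$ be the empirical law of the rounded block of arm $n$, and $b_n$ its size. Define
$$s_j=\inf\Big\{\sum_{n\in S}b_nD(q_n\|g_n^{[z]}):\ (g_n,g_j)\in\Gamma\text{ for all }n\in S\setminus\{j\}\Big\}.\tag{13}$$

**Lemma 6.** With $d$ and $\eta$ as in Lemma 5, the scores (13) satisfy (S1) with $k=\lceil d/\eta\rceil$, and (S2) with $\alpha_m=N(2z^2+1)\log(\beta m+2)$.

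*Proof.* Let $x\in\{d,\eta\}$ and suppose that $J_x=\{j\in S:s_j<xm\}$ is nonempty. For each $j\in J_x$, choose a feasible family $(g_{n,j})_{n\in S}$ in (13) with
$$\sum_{n\in S}D(q_n\|g_{n,j}^{[z]})<x.$$
Let $i$ minimize $\theta(g_{j,j})$ over $j\in J_x$. For every other $j\in J_x$,
$$\theta(g_{j,j})\ge\theta(g_{i,i})\ge\theta(g_{j,i})+c,$$
so $(g_{j,i},g_{j,j})\in\Gamma$. Since $D(q_j\|g_{j,j}^{[z]})<d$, Lemma 5 gives $D(q_j\|g_{j,i}^{[z]})>\eta$. These terms all occur in the sum chosen for $i$, so $(|J_x|-1)\eta<x$. Thus $|J_d|\le k$ and $|J_\eta|\le1$, which proves (S1).

For (S2), put $Y=\sum_{n\in S}b_nD(q_n\|f_n^{[z]})$. A sample of size $b$ from a law $f$ on $L$ points has at most $(b+1)^L$ possible empirical laws, and each such law $q$ has probability at most $e^{-bD(q\|f)}$ [21, Sec. 11.1]. As $b_n\le\beta m+1$, every round satisfies
$$\mathbb E[e^Y\mid\text{earlier rounds}]\le e^{\alpha_m}.\tag{14}$$
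If $*\in S$, the true laws are feasible for $j=*$, so $s_*\le Y$. ∎

**Theorem 2.** For every $\epsilon>0$ there are constants $C,\eta>0$, depending on $\mathcal P,c,\epsilon$ but not on $N$, with the following property. Let
$$w>w_\epsilon:=(1+\epsilon)\frac N{D_*}+C,\qquad\beta=1+\eta(w-w_\epsilon).$$
Then there is a DSEE policy with exploration sequence $\mathcal A_w$ such that, for all $\mathcal F\in\mathcal M(\mathcal P,c)$,
$$\limsup_{T\to\infty}\frac{R_T(\mathcal F)}{\log T}\le\frac w{w-C}\sum_{n\ne*}\frac{\Delta_n}{K_\beta(f_n,f_*)}.\tag{15}$$
Moreover, $K_\beta(f_n,f_*)$ increases to $K(f_n,\theta_*+c)$ as $\beta\to\infty$.

*Proof.* Use the scores (13) with $d=D_*/(1+\epsilon)$. Set $C=2k/\eta+3\rho$ and $a=w-2\rho$. Then $w_\epsilon=w_0+3\rho$, and (2) holds. Put
$$\tau=w_0+\rho/3,\qquad\tau'=(\beta-1)/\eta+\rho/3,$$
so that $\tau+\tau'=w-7\rho/3<a$.

We have $\alpha_m=O(\log^3m)$ and $U_m=O(m^2)$. By (14) and Lemma 2, with probability $1-O(m^{-5})$, every round of phase $m$ has $Y\le\sqrt m$ and $\mathcal E_{m-1}\cap\mathcal E_m$ holds. We work on this event, with $m$ large.

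In each round $s_*\le\sqrt m$, so (S1) gives $s_n\ge\eta m-\sqrt m$ for every other active arm. These arms start with deficit at most $h_m$. Hence $U_m\le(1+o(1))h_m/(\eta m)$, and $\lceil(\beta-1)m\rceil U_m\le\tau'h_m$. The best arm scores $O(m^{3/2})\le h_m$ over the whole phase, so $v_m\ge v_{m-1}$. By (4), $V_m\le\tau h_m$.

In an enlarged round,
$$s_n/m\ge\inf_{(f,g)\in\Gamma}\big[D(q_n\|g^{[z]})+\beta D(q_*\|f^{[z]})\big].$$
Fix $0<\gamma_n<K_\beta(f_n,f_*)$. We claim that the right side is at least $\gamma_n$ for all large $m$ and all blocks with $Y\le\sqrt m$. Along any sequence of counterexamples, Pinsker's inequality gives $q_n\to f_n$ and $q_*\to f_*$. Compactness of $\Gamma$ and lower semicontinuity would then give $K_\beta(f_n,f_*)\le\gamma_n$, which is false. The phase is therefore regular. Apply Lemma 3 and let $\gamma_n\uparrow K_\beta(f_n,f_*)$ to obtain (15).

For the last assertion, $K_\beta$ is nondecreasing in $\beta$, and taking $f=f_*$ shows that $K_\beta\le K(f_n,\theta_*+c)$. Suppose its limit $L$ is finite. The minimizers $(f^\beta,g^\beta)$ satisfy $D(f_*\|f^\beta)\le L/\beta$, so $f^\beta\to f_*$. Any limit point $g$ of $g^\beta$ then has $\theta(g)\ge\theta_*+c$ and $D(f_n\|g)\le L$. ∎

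Suppose $\mathcal P$ is convex, as the moment class is. Given $g$ with mean at least $\theta_*+c$, mix it into $f_n$ with weight $\Delta_n/(\Delta_n+c)$. The mixture has mean at least $\theta_*$, and convexity of $D$ gives
$$K(f_n,\theta_*+c)\ge(1+c/\Delta_n)\,K(f_n,\theta_*).$$
So for $w$ large enough, (15) is strictly below the constant $\sum_n\Delta_n/K(f_n,\theta_*)$ of [4] at any given instance where that constant is positive.

## IV. Limits of Deterministic Sequencing

Both lower bounds rest on the change-of-measure inequality of [19], restricted to exploration times. Taking $\mathcal A$ to be the set of all times covers arbitrary policies.

**Lemma 7.** Fix a DSEE policy, any instance $\mathcal F$, and an instance $\mathcal G=(g_1,\dots,g_N)$ with best arm $j$ and gaps at least $c$. Under $\mathcal F$, let $y_n$ be the expected number of plays of arm $n$ in $\mathcal A(T)$. Let $p_j$ be the expected fraction of times in $[1,T]$, again under $\mathcal F$, at which arm $j$ is not played. Then
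$$\sum_ny_nD(f_n\|g_n)\ge p_j\log\frac{cT}{R_T(\mathcal G)}-\log2.\tag{16}$$

*Proof.* By the chain rule, the left side is the divergence between the two laws of the exploration data and the policy's randomization. These determine all actions up to time $T$. Pick a time uniformly in $[1,T]$ and consider the event that arm $j$ is not played then. Its probability is $p_j$ under $\mathcal F$ and is some $p'\le R_T(\mathcal G)/(cT)$ under $\mathcal G$. By data processing, the left side is at least the Bernoulli divergence from $p_j$ to $p'$. That divergence is at least $p_j\log(1/p')-\log2$. ∎

Let $\mathcal P_{\rm G}\subset\mathcal P_{\rm L}$ be the class of Gaussian laws with variance $\zeta$.

### A. The Cardinality of the Exploration Sequence

**Theorem 3.** There are instances $\mathcal G_1,\dots,\mathcal G_N\in\mathcal M(\mathcal P_{\rm G},c)$ such that, for every DSEE policy and every $T$,
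$$\max_jR_T(\mathcal G_j)\ge\frac{cT}4\exp\Big(-\frac{c^2|\mathcal A(T)|}{2\zeta N}\Big).\tag{17}$$
For $\mathcal P$ as in Section III-C, the same holds in $\mathcal M(\mathcal P,c)$ with exponent $-D_*|\mathcal A(T)|/(N-1)$.

*Proof.* Let all arms of $\mathcal F$ have mean $0$. In $\mathcal G_j$, let arm $j$ have mean $c(1-1/N)$ and the others $-c/N$. Sum (16) over $j$. The left sides add up to
$$\frac{c^2}{2\zeta}\Big[\Big(1-\frac1N\Big)^2+\frac{N-1}{N^2}\Big]|\mathcal A(T)|=\frac{c^2(N-1)}{2\zeta N}|\mathcal A(T)|.$$
Since $\sum_jp_j=N-1$, the right sides add up to at least
$$(N-1)\log\frac{cT}{\max_jR_T(\mathcal G_j)}-N\log2.$$
Dividing by $N-1$ and using $N/(N-1)\le2$ gives (17).

For the second claim, let $(f,g)\in\Gamma$ attain $D_*$. Take $\mathcal F=(f,\dots,f)$, and form $\mathcal G_j$ by replacing arm $j$ with $g$. The left sides now add up to $D_*|\mathcal A(T)|$. ∎

In particular, if $|\mathcal A(T)|\le W(2\zeta/c^2)\log T$ with $W<N$, then one of these Gaussian instances has regret at least $\frac c4T^{1-W/N}$.

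Let $w_N^*$ be the infimum of $\limsup_T|\mathcal A(T)|/\log T$ over consistent DSEE policies. For the light-tailed model with $c\le\zeta u_0$, Theorems 1 and 3 give
$$\frac{2\zeta N}{c^2}\le w_N^*\le\frac{2\zeta(N+2)}{c^2}.$$
For the classes of Section III-C, Theorems 2 and 3 give
$$\lim_{N\to\infty}\frac{w_N^*}N=\frac1{D_*}.$$

### B. The Leading Constant of the Regret

The first part of the next theorem is the Graves–Lai bound for our model. The second gives the additional cost of a logarithmic exploration sequence.

**Theorem 4.** (a) For any class $\mathcal P$, a policy consistent on $\mathcal M(\mathcal P,c)$ satisfies, at every instance of that model,
$$\liminf_{T\to\infty}\frac{R_T(\mathcal F)}{\log T}\ge\sum_{n\ne*}\frac{\Delta_n}{K(f_n,\theta_*+c)}.$$

(b) Suppose a DSEE policy is consistent on $\mathcal M(\mathcal P_{\rm G},c)$ and $|\mathcal A(T)|\le(2\zeta W/c^2+o(1))\log T$. Then, at every instance of that model,
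$$\liminf_{T\to\infty}\frac{R_T(\mathcal F)}{\log T}\ge\sum_{n\ne*}\frac{2\zeta\Delta_n}{(\Delta_n+c)^2-c^2/W}.\tag{18}$$

*Proof.* Fix $n\ne*$. If $\mathcal G$ is in the model and has best arm $n$, consistency makes the right side of (16) at least $(1-o(1))\log T$.

For (a), form $\mathcal G$ by replacing $f_n$ with any $g\in\mathcal P$ of mean at least $\theta_*+c$. Then $\liminf y_n/\log T\ge1/D(f_n\|g)$. Optimize over $g$ and use $R_T(\mathcal F)\ge\sum_n\Delta_ny_n$.

For (b), Theorem 3 gives $W\ge N$. Put
$$\xi=\frac{c^2}{W(\Delta_n+c)^2},\qquad x=\xi(\Delta_n+c)\le c.$$
Form $\mathcal G$ by lowering the mean of arm $*$ by $x$ and raising that of arm $n$ to $\theta_*-x+c$. This instance is in the model and has best arm $n$. Since $y_*\le|\mathcal A(T)|$, arm $*$ contributes at most $(\xi+o(1))\log T$ to the left side of (16). Therefore
$$y_n\,\frac{(1-\xi)^2(\Delta_n+c)^2}{2\zeta}\ge(1-\xi-o(1))\log T.$$
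Solving for $y_n$, multiplying by $\Delta_n$ and summing gives (18). ∎

Consider a Gaussian instance with $\max_n\Delta_n+c\le\zeta u_0$, a condition that is automatic in the sub-Gaussian model. The constants in (12) and (18) both exceed $\sum_n2\zeta\Delta_n/(\Delta_n+c)^2$ by a relative amount of order $1/W$. At each such instance, Theorem 1 therefore has the correct limit and the correct rate of convergence in $W$.

## V. Conclusion

For sub-Gaussian rewards, deterministic sequencing needs between $N$ and $N+2$ units of $(2\zeta/c^2)\log T$ exploration times. Any cardinality above this window brings the regret constant within a factor $1+O(1/N)$ of the Gaussian lower bound for unrestricted policies. For heavy-tailed classes, the minimum cardinality per arm tends to $(\log T)/D_*$.

The exact threshold inside the window remains open, and our light-tailed bounds on the threshold match only when $c\le\zeta u_0$. The additive constant in Theorem 1 has not been optimized, so we claim no improvement over [1] at short horizons. Finally, the arms played in the slots depend on the data, so the collision-free extension to decentralized players in [1] does not carry over directly.
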